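\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\paradot}[1]{\medskip\noindent{\bfseries\boldmath #1.}}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\begin{document}

\title{\bfseries Extreme State Aggregation by Double Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hutter showed that in any reinforcement learning problem, histories whose
optimal Q-values differ by at most $\eps$ can be merged: the optimal policy of
a surrogate MDP on the merged states loses at most $2\eps/(1-\g)^2$ in the
original problem. Hence the number of states needed can be bounded
independently of the environment. We derive this from one telescoping sum. The
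surrogate MDP is the original process with the history swapped for an
equivalent one in each round, and counting the return of this process in two
ways gives an exact formula for the aggregation error. No fixed-point estimate
or induction is needed. The same formula gives Hutter's three other approximate
aggregation theorems in a few lines, one of them with a better bound.
\end{abstract}

\tableofcontents

%=====================================================================
\section{Introduction}\label{sec:Intro}

In \emph{state aggregation}, a map $\phi$ sends the histories of an environment
$P$ to a few states. Averaging $P$ over the histories in each state yields a
\emph{surrogate} Markov Decision Process (MDP) $p$, which the agent solves in
place of $P$. The main result of Hutter \cite[Thm.7]{Hut14} is that this works
whenever $\phi$ approximately preserves the optimal Q-values, however far the
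true state sequence is from being Markov. Rounding the Q-values then gives
\emph{extreme aggregation} \cite[Thm.11]{Hut14}, a bound on the number of
states that is valid for all environments at once. We give a simpler proof of
these results, with the same hypotheses and constants.

The earlier proofs that we know of have two separate parts. The first compares
the nonlinear Bellman optimality equations of $P$ and $p$ to bound the value
error. The second converts value error into policy loss. Hutter uses three
lemmas and a self-bounding supremum for each part. Abel, Hershkowitz and
Littman \cite{AHL16}, extending the exact case \cite{LWL06}, use an induction
over hybrid processes and another over hybrid policies. The shortest proof
known to us is in Jiang's notes \cite{Jia18}. It builds an auxiliary MDP on the
raw states, identifies its optimal Q-function with that of $p$, applies a
contraction estimate, and finishes with the greedy-policy bound of Singh and
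Yee \cite{SY94}. Bounds for related aggregation schemes \cite{TV96,MH21,LB25}
also rest on fixed-point estimates.

Our proof replaces both parts by one linear identity. Let the agent act in $P$,
but in each round swap its history for a random one with the same state. Seen
through $\phi$, this process is exactly $p$. So its expected return can be
counted in two ways:
\[
  \text{value in $p$}-\text{regrets in $p$}
  ~=~\text{value in $P$}-\text{regrets in $P$}+\text{gains from swaps}.
\]
Each swap gains or loses at most $\eps$. Regrets are non-negative, and the
agent can make those on either side vanish by its choice of policy. These two
choices bound the value error and the regret per step together. The right-hand
count with the swaps turned off bounds the policy loss.

The ingredients are known. The telescoping sum is the one behind the
performance difference lemma \cite{KL02}, and Xie and Jiang \cite{XJ20}
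evaluate such a sum along two policies in their analysis of batch learning.
Reading aggregation as a random relocation of the raw state is classical (see
\cite{Gor95,LB25}), and the swapped process has the transition law of Jiang's
auxiliary MDP. What we add is to measure the same run of this process against
the values of both $P$ and $p$, so that the process never has to be solved.

Section~\ref{sec:Setup} fixes the setting and Section~\ref{sec:Count} proves
the identity. Section~\ref{sec:Main} deduces the main theorem and shows that
its constants are sharp. Section~\ref{sec:More} obtains the three companion
theorems of \cite{Hut14}, and Section~\ref{sec:Extreme} treats extreme
aggregation. Section~\ref{sec:Disc} concludes, and Appendix~\ref{app:Not}
collects the symbols. The results depend on each other as follows:
\[
  \boxed{\text{Theorems \ref{thm:pi}, \ref{thm:Vstar}}}\longleftarrow
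  \boxed{\text{Lemma \ref{lem:count}}}\longrightarrow
  \boxed{\text{Theorem \ref{thm:Qstar}}}\longrightarrow
  \boxed{\text{Theorem \ref{thm:Ex}}}
\]

%=====================================================================
\section{Histories, States, and the Surrogate MDP}\label{sec:Setup}

We adopt the definitions of \cite{Hut14}. Capital letters belong to the
original process and small letters to the surrogate. The only facts taken for
granted are the standard Bellman equations stated here.

\paradot{The original process}
The sets $\cO$ of observations, $\cR\subseteq[0,1]$ of rewards and $\cA$ of
actions are finite. A history is an element of
$\cH:=(\cO\times\cR\times\cA)^*\times\cO\times\cR$. The environment is an
arbitrary conditional distribution $P(o'r'|ha)$, which extends history $h$ and
action $a$ to the history $hao'r'$. Fix a discount $0\le\g<1$. For a policy
$\Pi:\cH\to\cA$, let $V^\Pi(h)$ be the expected discounted sum of the rewards
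following $h$, and $Q^\Pi(h,a)$ the same with first action $a$. Their maxima
over $\Pi$ are $V^*$ and $Q^*$. All values lie in $[0,\frac1{1-\g}]$. Both
$(V,Q)=(V^\Pi,Q^\Pi)$ and $(V,Q)=(V^*,Q^*)$ satisfy
\begin{equation}\label{eq:BellP}
  Q(h,a)~=~\sum_{o'r'}P(o'r'|ha)\,[r'+\g V(hao'r')].
\end{equation}
Moreover $V^\Pi(h)=Q^\Pi(h,\Pi(h))$ and $V^*(h)=\max_aQ^*(h,a)$. An optimal
policy $\Pi^*$ picks a maximizing action at each $h$.

\paradot{The surrogate MDP}
Let $\phi$ map $\cH$ onto a finite set $\cS$. We call $\phi^{-1}(s)$ the
\emph{cell} of $s$. For each $s$ and $a$, let the \emph{dispersion probability}
$B(\cdot|sa)$ be any probability distribution on this cell. The surrogate MDP
is
\begin{equation}\label{eq:p}
  p(s'r'|sa)~:=~\sum_{\tilde h}B(\tilde h|sa)
  \sum_{o':\,\phi(\tilde hao'r')=s'}P(o'r'|\tilde ha).
\end{equation}
Its values $(v,q)=(v^\pi,q^\pi)$ under a policy $\pi:\cS\to\cA$ and its optimal
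values $(v,q)=(v^*,q^*)$ satisfy
\begin{equation}\label{eq:Bellp}
  q(s,a)~=~\sum_{s'r'}p(s'r'|sa)\,[r'+\g v(s')],
\end{equation}
with $v^\pi(s)=q^\pi(s,\pi(s))$ and $v^*(s)=\max_aq^*(s,a)$. Let $\pi^*(s)$ be
any maximizing action, and let $\tilde\Pi(h):=\pi^*(\phi(h))$ be the resulting
policy for $P$.

\paradot{Uniformity}
For $\eps\ge0$, we call $V$ \emph{$\eps$-uniform} if
$|V(h)-V(\tilde h)|\le\eps$ whenever $h$ and $\tilde h$ share a cell. We call
$Q$ $\eps$-uniform if $Q(\cdot,a)$ is so for every $a$. A policy is
\emph{uniform} if it is constant on each cell. We abbreviate
\[
  \delta~:=~\sum_{k\ge0}\g^k\eps~=~\frac{\eps}{1-\g}.
\]

%=====================================================================
\section{Counting the Return Twice}\label{sec:Count}

Definition \eqref{eq:p} is a recipe for sampling from $p$: draw a history from
$B$, then take one step of $P$. We follow this recipe repeatedly and keep track
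of the histories.

\paradot{Runs}
A \emph{swapped run} starts at a history $h_0=h$. In round $k=0,1,2,\dots$,
with $s_k:=\phi(h_k)$,
\begin{itemize}\itemsep=0pt
\item the agent picks an action $a_k$, as a function of $k$ and $h_k$;
\item the history $h_k$ is swapped for $\tilde h_k\sim B(\cdot|s_ka_k)$;
\item the environment draws $o_{k+1}r_{k+1}\sim P(\cdot|\tilde h_ka_k)$, and
      $h_{k+1}:=\tilde h_ka_ko_{k+1}r_{k+1}$.
\end{itemize}
The index $k$ counts rounds and need not be the length of $h_k$. A \emph{plain
run} is the same with $\tilde h_k:=h_k$, that is, ordinary interaction with
$P$. For either kind, let $G:=\E\sum_{k\ge0}\g^kr_{k+1}$ be the expected
return. Given $(V,Q)$ as in \eqref{eq:BellP} and $(v,q)$ as in
\eqref{eq:Bellp}, put
\begin{align*}
  L_k    &:= V(h_k)-Q(h_k,a_k)              &&\text{(regret in $P$)},\\
  \ell_k &:= v(s_k)-q(s_k,a_k)              &&\text{(regret in $p$)},\\
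  w_k    &:= Q(\tilde h_k,a_k)-Q(h_k,a_k)   &&\text{(gain from the swap)}.
\end{align*}

\begin{lemma}[Double counting]\label{lem:count}
Let a run start at $h$, and let $s=\phi(h)$. Then
\begin{align}
  G&~=~V(h)+\E\sum_{k\ge0}\g^k(w_k-L_k)
     &&\text{for swapped and plain runs,}\label{eq:countP}\\
  G&~=~v(s)-\E\sum_{k\ge0}\g^k\ell_k
     &&\text{for swapped runs.}\label{eq:countp}
\end{align}
\end{lemma}

\begin{proof}
For uniformly bounded random variables $X_k$ with $X_0$ constant, telescoping
gives the absolutely convergent sum
\[
  G~=~X_0+\sum_{k\ge0}\g^k\,\E[\,r_{k+1}+\g X_{k+1}-X_k\,].
\]
Take $X_k=V(h_k)$. Given $\tilde h_k$ and $a_k$, the mean of
$r_{k+1}+\g X_{k+1}$ is $Q(\tilde h_k,a_k)$ by \eqref{eq:BellP}. This yields
\eqref{eq:countP}. Now take $X_k=v(s_k)$ in a swapped run. Given $s_k$ and
$a_k$, the pair $s_{k+1}r_{k+1}$ has law $p(\cdot|s_ka_k)$ by \eqref{eq:p}, so
the mean of $r_{k+1}+\g X_{k+1}$ is $q(s_k,a_k)$ by \eqref{eq:Bellp}. This
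yields \eqref{eq:countp}.
\end{proof}

Equating the two counts gives the aggregation error exactly. Along every
swapped run from $h$, whatever the agent does,
\begin{align}
  v(s)-V(h)&~=~\E\sum_{k\ge0}\g^k(w_k+\ell_k-L_k),\label{eq:vV}\\
  q(s,a_0)-Q(h,a_0)&~=~\E\,w_0+\E\sum_{k\ge1}\g^k(w_k+\ell_k-L_k).\label{eq:qQ}
\end{align}
The second line is the first with the constant $\ell_0-L_0$ moved to the left.

%=====================================================================
\section{Approximate Aggregation for $Q^*$}\label{sec:Main}

We can now read off the main theorem, which is Theorem~7 of \cite{Hut14}.

\begin{theorem}[$\phi Q*$]\label{thm:Qstar}
Let $P$, $\phi$ and $B$ be arbitrary, and suppose that $Q^*$ is $\eps$-uniform.
Then for every $h$ and $a$, with $s=\phi(h)$:
\begin{itemize}
\item[(i)] $|Q^*(h,a)-q^*(s,a)|\le\dfrac{\eps}{1-\g}$ \ and \
           $|V^*(h)-v^*(s)|\le\dfrac{\eps}{1-\g}$.
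\item[(ii)] $0\le V^*(h)-V^{\tilde\Pi}(h)\le\dfrac{2\eps}{(1-\g)^2}$.
\item[(iii)] If $\eps=0$, the optimal actions at $h$ in $P$ are exactly the
           optimal actions at $s$ in $p$.
\end{itemize}
\end{theorem}

\begin{proof}
Use the optimal values in Lemma~\ref{lem:count}. Then $L_k\ge0$ and
$\ell_k\ge0$, and $|w_k|\le\eps$ because a swap stays within its cell.

(i) Playing $\Pi^*$ makes every $L_k$ zero, and playing $\tilde\Pi$ makes every
$\ell_k$ zero. Inserting these two runs into \eqref{eq:vV} gives (a) and (b),
respectively, in
\begin{equation}\label{eq:key}
  -\delta~\stackrel{(a)}\le~v^*(s)-V^*(h)~\stackrel{(b)}\le~
  \delta-\big[V^*(h)-Q^*(h,\tilde\Pi(h))\big]~\le~\delta.
\end{equation}
In (b) we kept $L_0$, which is the bracket, and dropped the later $L_k$. With
the first action changed to $a$, the same two policies in \eqref{eq:qQ} give
$-\delta\le q^*(s,a)-Q^*(h,a)\le\delta$.

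(ii) By \eqref{eq:key}, the bracket is at most $2\delta$ at every history. So
the plain run of $\tilde\Pi$ has $0\le L_k\le2\delta$. It also has $w_k=0$ and
$G=V^{\tilde\Pi}(h)$, and \eqref{eq:countP} gives the claim.

(iii) By (i), $Q^*(h,\cdot)$ and $q^*(s,\cdot)$ are the same function.
\end{proof}

\paradot{Example}
The constants in (i) and (ii) are best possible for every $\g$. (Examples of
this kind for aggregated value iteration appear in \cite{TV96,Van06}.) Let
$0<\delta\le\frac14$ and consider the following deterministic environment with
six observations and two actions. Each entry gives the reward minus $\frac12$
and the next observation, as a function of the last observation and the action.
\[
\begin{array}{c|cc|cc|cc}
         & u     & u'       & d     & d'        & x            & x'\\\hline
  \alpha & (0,u) & (\eps,u) & (0,d) & (-\eps,d) & (0,d)        & (-\eps,d)\\
  \beta  & (0,u) & (\eps,u) & (0,d) & (-\eps,d) & (-2\delta,x) & (\eps-2\delta,u)
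\end{array}
\]
Subtract $\frac1{2(1-\g)}$ from all values. Then $V^*=0$ at $u$, $d$ and $x$,
so $Q^*$ is the first component of each entry. Let $\phi$ return the last
observation without its prime, which makes $Q^*$ $\eps$-uniform. Let $B$ be
supported on histories whose last observation is primed, so that $p$ consists
of the primed columns. Using $\eps+\g\delta=\delta$, we get
\[
  v^*(u)=\delta,\qquad v^*(d)=-\delta,\qquad
  q^*(x,\alpha)=q^*(x,\beta)=-\delta.
\]
Thus both bounds in (i) are attained. The optimal choice $\pi^*(x)=\beta$ keeps
the agent at $x$ forever in $P$ and loses $2\delta/(1-\g)$, which attains (ii).
If $2\delta$ in the table is replaced by a slightly smaller number, $\beta$
becomes the only optimal action of $p$ at $x$, and the loss is arbitrarily
close to the bound.\hfill$\diamondsuit$

%=====================================================================
\section{Approximate Aggregation for $Q^\Pi$, $V^\Pi$, and $V^*$}\label{sec:More}

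The other three approximate aggregation theorems of \cite{Hut14} need no
further tools. For $s=\phi(h)$ write
$\langle Q(h,a)\rangle_B:=\sum_{\tilde h}B(\tilde h|sa)Q(\tilde h,a)$. If
$a_0=a$, this equals $Q(h,a)+\E\,w_0$, so \eqref{eq:qQ} reads
\begin{equation}\label{eq:qB}
  q(s,a)-\langle Q(h,a)\rangle_B~=~\E\sum_{k\ge1}\g^k(w_k+\ell_k-L_k).
\end{equation}
We begin with a fixed policy \cite[Thms.5\&6]{Hut14}.

\begin{theorem}[$\phi V\pi$ and $\phi Q\pi$]\label{thm:pi}
Let $P$, $\phi$ and $B$ be arbitrary, let $\Pi$ be uniform, and define $\pi$ by
$\pi(\phi(h)):=\Pi(h)$. Then for every $h$ and $a$, with $s=\phi(h)$:
\begin{itemize}
\item[(i)] If $V^\Pi$ is $\eps$-uniform, then $|V^\Pi(h)-v^\pi(s)|\le\delta$
  and $|q^\pi(s,a)-\langle Q^\Pi(h,a)\rangle_B|\le\g\delta$.
\item[(ii)] If $Q^\Pi$ is $\eps$-uniform, then the bounds in (i) hold, and
  $|Q^\Pi(h,a)-q^\pi(s,a)|\le\delta$.
\end{itemize}
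\end{theorem}

\begin{proof}
Use the values of $\Pi$ and $\pi$. A round played according to $\Pi$ has
$L_k=\ell_k=0$ and $w_k=V^\Pi(\tilde h_k)-V^\Pi(h_k)$, and $|w_k|\le\eps$ under
either hypothesis. Playing $\Pi$ throughout in \eqref{eq:vV}, and from round~1
on in \eqref{eq:qB}, gives the bounds in (i). In (ii) we also have
$|w_0|\le\eps$ for every first action, so \eqref{eq:qQ} gives the last bound.
\end{proof}

The next result has the longest proof of the four in \cite[Thm.9]{Hut14}, where
it appears with $3\eps/(1-\g)^2$ in place of $\delta$. Majeed and Hutter
\cite[Lem.7]{MH21} later reduced the bound for $q^*$ to $2\g\delta$. Double
counting gives $\g\delta$.

\begin{theorem}[$\phi V*$]\label{thm:Vstar}
Let $P$, $\phi$ and $B$ be arbitrary, and suppose that $\Pi^*$ is uniform and
$V^*$ is $\eps$-uniform. Then for every $h$ and $a$, with $s=\phi(h)$:
\begin{itemize}
\item[(i)] $|V^*(h)-v^*(s)|\le\delta$ \ and \
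  $|q^*(s,a)-\langle Q^*(h,a)\rangle_B|\le\g\delta$.
\item[(ii)] If $\eps=0$, then $\Pi^*(h)$ is an optimal action at $s$ in $p$. If
  in addition all histories in the cell have the same set of optimal actions,
  this is also the set of optimal actions at $s$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Use the optimal values. The difference
$w_k-L_k=Q^*(\tilde h_k,a_k)-V^*(h_k)$ is at most $V^*(\tilde h_k)-V^*(h_k)$,
with equality if $a_k=\Pi^*(h_k)$, because $\Pi^*$ is uniform. Hence
$w_k+\ell_k-L_k$ is at most $\eps$ in rounds played by $\tilde\Pi$, and at
least $-\eps$ in rounds played by $\Pi^*$. Insert both policies into
\eqref{eq:vV}, and after the first action $a$ into \eqref{eq:qB}.

(ii) By (i), $V^*$ equals $v^*(s)$ on the whole cell, and $q^*(s,a)$ is an
average of $Q^*(\cdot,a)$ over the cell. This average equals $v^*(s)$ if $a$ is
optimal everywhere in the cell, and is smaller if $a$ is optimal nowhere in it.
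\end{proof}

%=====================================================================
\section{Extreme Aggregation}\label{sec:Extreme}

It remains to count states. The two maps below are those of
\cite[Thm.11]{Hut14}. A policy $\Pi$ is \emph{$\eps'$-optimal} if
$V^*(h)-V^\Pi(h)\le\eps'$ for all $h$. For $\eps'>\frac1{1-\g}$ every policy
qualifies and one state is enough.

\begin{theorem}[Extreme $\phi$]\label{thm:Ex}
Let $P$ be any environment, let $0<\eps'\le\frac1{1-\g}$, and put
\[
  \eps:=\frac{\eps'(1-\g)^2}{2},\qquad N:=\frac{3}{\eps'(1-\g)^3}.
\]
\begin{itemize}
\item[(i)] The map $\phi(h):=(\lfloor Q^*(h,a)/\eps\rfloor)_{a\in\cA}$ has at
  most $N^{|\cA|}$ states. For every $B$ and every optimal policy $\pi^*$ of
  $p$, the policy $\tilde\Pi$ is $\eps'$-optimal for $P$.
\item[(ii)] The map $\phi(h):=(\lfloor V^*(h)/\eps\rfloor,\Pi^*(h))$ has at
  most $N|\cA|$ states. There is a $B$ such that for every optimal policy
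  $\pi^*$ of $p$, the policy $\tilde\Pi$ is $\eps'$-optimal for $P$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\cS:=\phi(\cH)$. Each rounded value has at most
$\frac1{\eps(1-\g)}+1=\frac23N+1\le N$ possibilities, since $N\ge3$. This gives
both counts.

(i) $Q^*$ is $\eps$-uniform, so Theorem~\ref{thm:Qstar}(ii) applies.

(ii) Let $B(\cdot|sa)$ put all its mass on a history at which $Q^*(\cdot,a)$ is
within $\eps$ of its infimum over the cell of $s$. Then $w_k\le\eps$ in every
round. In rounds played by $\Pi^*$ we also have
$w_k=V^*(\tilde h_k)-V^*(h_k)\ge-\eps$. These are the only bounds on $w_k$ that
were used for \eqref{eq:key}, and Theorem~\ref{thm:Qstar}(ii) followed from
\eqref{eq:key} and \eqref{eq:countP} alone.
\end{proof}

\paradot{Discussion}
In \cite{Hut14} the bound linear in $|\cA|$ is conditional on Open Problem~10,
which asks whether the hypotheses of Theorem~\ref{thm:Vstar} force a loss of
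$O(\eps/(1-\g)^c)$ for some $c$. That conditional statement is the above count
with $\eps$ of order $\eps'(1-\g)^c$. Its premise was later refuted by Leike
(see \cite[Thm.10]{Hut16} and the account in \cite{MH21}). Part (ii) shows that
the existence of such a small surrogate MDP nevertheless holds, with $c=2$, for
a suitable $B$. Choosing the weights pessimistically is an idea from robust
aggregation \cite{PS14}. For arbitrary $B$, Majeed and Hutter \cite{MH21} use a
different map to obtain $O(N|\cA|2^{|\cA|})$ states.

%=====================================================================
\section{Discussion}\label{sec:Disc}

\paradot{Summary}
The proof of the main theorem consists of Lemma~\ref{lem:count} applied to the
policies $\Pi^*$ and $\tilde\Pi$. The contraction proofs are not long either,
so the saving lies mainly in the number of separate arguments. We need no
supremum of errors, no comparison of two maxima, no solution of an auxiliary
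MDP, and no separate lemma on greedy policies. Optimality enters only through
the signs and zeros of the regrets. The policy-loss step of \cite{SY94} is
still present, but as the case $w_k=0$ of the identity that also bounds the
value error. The same identity covers $V^*$-uniform maps, for which
\cite{Hut14} needed an additional argument.

\paradot{Outlook}
The identity also shows where the second factor $\frac1{1-\g}$ in
Theorem~\ref{thm:Qstar}(ii) comes from. Keeping all $L_k$ in step (b) of
\eqref{eq:key} gives $\E\sum_k\g^kL_k\le2\delta$ along the swapped run of
$\tilde\Pi$. The extra factor arises only because the plain run may visit other
histories, as it does in the example. Van Roy \cite{Van06} obtains better loss
bounds for aggregated value iteration when the weights match the visits of the
policy. It would be useful to know when a $B$ learnt from a single history
keeps the two runs close enough for a similar gain.

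%=====================================================================
\appendix
\section{List of Notation}\label{app:Not}

\begin{tabular}{@{}ll}
  $P,V,Q,\Pi$            & environment, its values, and a policy on histories\\
  $p,v,q,\pi$            & surrogate MDP, its values, and a policy on states\\
  $\phi:\cH\to\cS$       & aggregation map, with cells $\phi^{-1}(s)$\\
  $B,\ \langle\cdot\rangle_B$ & distribution on a cell, and the average under it\\
  $\tilde\Pi$            & the policy $\pi^*\circ\phi$\\
  $h_k,\ \tilde h_k$     & history in round $k$ before and after the swap\\
  $G$                    & expected discounted return of a run\\
  $L_k,\ \ell_k,\ w_k$   & regret in $P$, regret in $p$, gain from the swap\\
  $\g,\ \eps,\ \delta$   & discount, tolerance within a cell, $\eps/(1-\g)$\\
  $\eps',\ N$            & target loss, $3/(\eps'(1-\g)^3)$
\end{tabular}

\end{document}
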